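# Grow-or-Rewind: From Fault-Free Training to Rare-Label Protection at the Optimal Coverage $f+1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated server that protects rare labels must listen to a few unusual clients, and faulty clients can pose as such. We determine how many honest holders a label needs in order to survive $f$ arbitrarily faulty clients, and nearly determine what this protection costs.

We assume that the faulty set is fixed in advance, that clients can approve or refuse a model, and that some training procedure fits every fault-free group of clients. We need no convexity, heterogeneity bound or label summary. In the worst case $f$ holders are not enough. With $N$ clients and $L$ labels, $O(f\log^2N\log(L/\delta))$ training runs give, with probability $1-\delta$, an ensemble in which every label with $f+1$ honest holders is learned by three quarters of the models. Subset search and independent random groups take exponentially many runs for this guarantee.

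For one label of coverage $f<c\le2f$ and constant confidence, the optimal number of black-box runs has order $\min\{f^2/(c-f)^2,\,f\}$, up to a factor $\log^2N$. For bounded convex Lipschitz losses we remove the training assumption and obtain a single model in polynomially many rounds. In contrast, satisfying most *clients* can take exponentially many gradient queries.

**Impact Statement.** Defenses against poisoning distrust unusual updates, while rare labels depend on them. This paper shows that the two goals are compatible once a label's honest holders outnumber the faulty clients, provided that fault-free groups can be trained. The price is repeated training. The results are theoretical.

## I. Introduction

In federated learning, a label held by few clients can disappear from the global model while overall accuracy hardly changes. Bajpai, Saxena, Lalanda and Vega [1] call this *silent rarity failure*. They argue that the relevant measure of rarity is a label's **coverage**, the number of clients that hold it. Their method, FedRAW, collects label summaries and gives more weight to clients that report low-coverage labels.

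This remedy creates a second problem. In their experiment, each rare label has two holders and one further client falsely claims such a label. Rare-label accuracy falls, and a cap on the weights recovers only 42% of the loss. They leave a complete defense open, and they list the reliance on label summaries as a limitation. The difficulty grows if the attacker may also falsify its updates, because a small group that disagrees with everyone else may be either the attackers or the only holders of a label.

We therefore ask: *how rare can a label be and still be protected against $f$ arbitrary clients, and can that limit be reached efficiently?*

Symmetry rules out coverage $f$. Exhaustive search handles coverage $f+1$, since a model approved by $N-f$ clients is approved by an honest holder. But finding such a model can take exponentially many queries, even for convex losses (Proposition 2). An efficient method must protect the labels without finding a large consistent set of clients.

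Our method keeps a stack of nested client groups. At each step it either tries to add a random batch of clients or removes the last batch. A random batch avoids $f$ faulty clients slightly more often than it avoids $f+1$ holders, and the removal rate is set between these two rates. The fault-free part of the stack then tends to grow, while the part that lacks a given label tends to shrink. The server never needs to know either part.

Results 1 and 2 below assume a fixed faulty set and a trainer that succeeds on fault-free groups.

1. **A bounded number of failures.** Let $\gamma=(c-f)/(c+f)$. With probability $1-2\delta$, a label of coverage $c>f$ is missed by only $O(\gamma^{-2}\log(1/\delta))$ of the models our method ever produces. A counter visible to the server certifies this bound (Theorem 1).
2. **Near-optimal cost at the threshold.** At coverage $f+1$, a second algorithm needs $O(f\log^2N\log(1/\delta))$ runs to make three quarters of its models accurate on the label (Theorem 2). For $c\le2f$, every black-box server needs $\Omega(\min\{\gamma^{-2}\log(1/\delta),f\})$ runs (Theorem 3).
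3. **Labels are exponentially easier than clients.** For bounded convex Lipschitz losses with a common zero among the non-faulty clients, one model protects all labels of coverage $f+1$ after polynomially many rounds (Corollary 2). Protecting all but $O(f)$ clients can require $2^{\Omega(f)}$ queries (Proposition 2).

## II. Related Work

### A. Rare Labels in Asynchronous FL

CA2FL [2] caches client updates so that slow clients keep their influence, and FedRAW [1] adds weights based on coverage. Neither gives a guarantee against arbitrary clients. The tension between filtering attacks and keeping scarce classes has also been observed experimentally [3].

### B. Byzantine-Robust Optimization

Robust aggregation controls the average honest objective up to an error that depends on heterogeneity, and this error is unavoidable [4], [5]. Such a bound says nothing about a label whose share of the objective is below that error.

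Su and Vaidya [6] treat scalar losses that are mixtures of basis functions with a common minimizer. Gupta and Vaidya [7] give the closest general result. For nonnegative losses, they train on every set of $N-f$ clients and keep the best outcome. In our setting, this search protects coverage $f+1$ with $\binom Nf$ runs.

### C. Training on Client Groups

Certified defenses train on many client groups and take a vote [8], [9]. Training on random subsets and validating the result goes back to RANSAC [10]. These ideas suffice when coverage is a large multiple of $f$.

At coverage $f+1$, suppose a group contains each client independently and avoids the faulty ones with probability $a$. It then avoids all holders with probability $a^{1+1/f}$. If the attackers let the latter groups pass validation and spoil the other groups they join, useful groups outnumber useless ones by a factor of at most $a^{-1/f}$. A bare majority is cheap, but a ratio of three requires $a\le3^{-f}$.

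### D. Techniques Used Here

Backtracking random walks come from noisy search [11] and interactive coding [12]. Copying partial solutions resembles the "go with the winners" scheme [13]. Halving failed groups is standard in group testing [14]. Theorem 3 reduces to the classical cost of estimating a majority [15]. Proposition 2 is a query analogue of hardness results for agnostic learning with a margin [16].

**Table I.** Training runs needed for three quarters of the models to learn a given label of coverage $f+1$, at constant confidence.

| Approach | Runs |
|---|---|
| Subset search [7] | $\binom Nf$ |
| Independent random groups with validation | exponential in $f$ |
| Algorithm 1 | $O(f^2)$ |
| Algorithm 2 | $O(f\log^2N)$ |
| Any black-box server | $\Omega(f)$ |

## III. Grow-or-Rewind

### A. Trials and Approval

There are $N\ge2$ clients, $L$ labels and an arbitrary model class. Model $\theta$ has loss $R_l(\theta)\in[0,1]$ on label $l$, and client $i$ has loss

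$$F_i(\theta)=\sum_l \mathrm{freq}(l,i)\,R_l(\theta),$$

where $\mathrm{freq}(l,i)$ is the fraction of its data with label $l$. Fix a share $\nu>0$ and a tolerance $\tau\ge0$.

- Client $i$ **holds** label $l$ if $\mathrm{freq}(l,i)\ge\nu$.
- An **honest** client approves $\theta$ only if $F_i(\theta)\le\tau$.
- The **coverage** of a label is its number of honest holders.
- A model is **accurate** on $l$ if $R_l(\theta)\le\tau/\nu$.

An unknown set $B$ of at most $f$ clients is **faulty**, where $1\le f<N$ is known. It contains all dishonest clients and may also contain honest clients that are too slow. These sets are fixed in advance. Dishonest clients may collude and react to everything that has happened, but they cannot see the server's future coins. A group of clients is **clean** if it is disjoint from $B$.

A **trial** on a group $G$ trains a model using only the members of $G$ and sends it to them. The trial **passes** if all of them approve in time. The empty group always passes, with an initial model $\theta^0$.

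**Assumption 1 (Fault-free training).** Every trial on a clean group passes.

Nothing is assumed about other trials, and the training procedure is arbitrary. Since $F_i\ge\nu R_l$ for every holder $i$ of $l$,

$$\text{a passed trial that includes an honest holder of } l \text{ yields a model accurate on } l. \tag{1}$$

### B. Growing and Rewinding a Group

Choose a target coverage $c>f$ and put $\gamma=(c-f)/(c+f)$.

**Algorithm 1 (Grow-or-Rewind).** Start with a stack containing only the root $(\emptyset,\theta^0)$. For $t=1,2,\dots$:

1. Let $(G,\theta)$ be the top entry, and record $\theta_t=\theta$.
2. With probability $2/3$, *grow*. Draw a batch $A$ that contains each client independently with probability $1-2^{-2/(c+f)}$. Run a trial on $G\cup A$. If it passes, push this group and its model.
3. Otherwise, *rewind*. Remove the top entry. If it is the root, keep it and raise an **alarm**.

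Each step uses at most one trial. Let $J_t$ be the number of alarms in the first $t$ steps.

### C. Screening before Growing

At $c=f+1$, the gap $\gamma=1/(2f+1)$ is small. Our second algorithm avoids relying on this gap by testing all its candidate batches before it chooses one.

It keeps a pool of entries $(G,D,\theta)$, each active or retired. The set $D$ lists clients that must be faulty if $G$ is clean. For $\varepsilon,\delta\in(0,1/2]$, set

$$\Lambda=\lceil\log_2N\rceil+1,\qquad \kappa=\lceil24\Lambda/\varepsilon\rceil,\qquad h=\frac1{4\kappa},\qquad P=\lceil1536\,\varepsilon^{-2}\ln(3/\delta)\rceil .$$

**Procedure Screen$(G,D)$.**

1. Let $s=f-|D|$. If $s=0$, run a trial on all clients outside $D$. If it passes, stop the whole algorithm and output that model alone. If it fails, return *tainted*.
2. Assign the clients outside $D$ independently and uniformly to $\kappa s$ blocks.
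3. Proceed in waves until no untested block remains. In each wave, run a trial on $G\cup A$ for every untested nonempty block $A$.
   - Keep each block that passes.
   - Move each failed singleton into $D$.
   - Split each larger failed block into halves for the next wave.
   - If more than $s$ blocks failed in this wave, or $|D|>f$, return *tainted*.
4. Let $s'=f-|D|$. If $s'<s/2$, go to step 1. Otherwise return the kept blocks, padded with empty blocks to a list of length $4\kappa s'$.

Lemma 1 in Section S-I shows that the padding is possible.

**Algorithm 2 (Screened growth).** Start with an empty pool. Repeat until $Q=P/h$ moves have been made:

1. If no entry is active, *restart* by adding the active entry $(\emptyset,\emptyset,\theta^0)$.
2. Screen any active entry. If it is tainted, retire it.
3. Otherwise make a *move*. With probability $h$, add an active copy of the entry. Independently, choose a uniform block $A$ from the returned list. If $A\ne\emptyset$, replace the original entry's group by $G\cup A$ and its model by the model from that trial.

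Output the models of all entries, including retired ones.

Apart from the trials, both algorithms use polynomial computation. Neither uses label information.

## IV. Analysis

### A. Coverage $f$ Is Not Enough

The following is the usual symmetry argument.

**Proposition 1.** *Let $N\ge2f$. For every server there is a classification instance satisfying Assumption 1 with $\tau=0$ and $\nu=1$ on which its predictor has expected error at least $1/2$ on a label of coverage $f$.*

*Proof.* Let $f$ clients act as if an input $x$ has label red, and $f$ others as if it has label blue. The remaining clients hold a third label on another input. Either camp may be the dishonest one, and the server sees the same behavior in both cases. The probabilities that it predicts red and blue at $x$ sum to at most one. $\square$

### B. A Bounded Number of Failures

**Theorem 1.** *Run Algorithm 1 and let $\delta\in(0,1)$.*

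*(a) Fix a label of coverage at least $c$. With probability at least $1-\delta$, for all $t$, the number of models among $\theta_1,\dots,\theta_t$ that are not accurate on it is at most*

$$36\,\gamma^{-2}\ln(1/\delta)+13\,\gamma^{-1}J_t .$$

*This part needs neither Assumption 1 nor the bound $|B|\le f$.*

*(b) Under Assumption 1 and $|B|\le f$, with probability at least $1-\delta$ we have $J_t\le\gamma^{-1}\log_2(1/\delta)$ for all $t$.*

*When both events hold, at most $55\,\gamma^{-2}\ln(1/\delta)$ models in the entire run are not accurate on the label.*

*Proof.* We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

A batch avoids a fixed set of $k$ clients with probability $2^{-2k/(c+f)}$. This is at least $2^{\gamma}/2$ for $k\le f$, and at most $2^{-\gamma}/2$ for $k\ge c$.

*Part (b).* Let $X_t=1$ if step $t$ pushes a clean group. Let $X_t=-1$ if it rewinds while the top is clean, including alarms. Otherwise let $X_t=0$. The number of clean entries above the root is

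$$\sum_{r\le t}X_r+J_t .$$

At every alarm this number is zero, so $\sum_{r\le t}X_r=-J_t$ at those times.

The groups on the stack are nested, so $X_t=0$ when the top is not clean. Put $z=2^\gamma$. When the top is clean, Assumption 1 gives $X_t=1$ with conditional probability at least $z/3$, while $X_t=-1$ with probability exactly $1/3$. Hence

$$\mathbb E[z^{-X_t}\mid\text{past}]\le1+\frac z3\,(z^{-1}-1)+\frac13\,(z-1)=1 .$$

So $z^{-\sum_{r\le t}X_r}$ is a supermartingale. It equals $2^{\gamma J_t}$ at every alarm, and Ville's inequality proves (b).

*Part (a).* Call a group *blind* if it contains no honest holder of the label. Define $Y_t$ like $X_t$, with "blind" in place of "clean". The root is blind, and the number of blind entries above it is

$$\sum_{r\le t}Y_r+J_t\ \ge\ 0. \tag{2}$$

Again $Y_t=0$ when the top is not blind. Put $w=2^{\gamma/2}$. When the top is blind, a blind group can be pushed only if the batch avoids all honest holders. Whatever the faulty clients do, $Y_t=1$ therefore has conditional probability at most $w^{-2}/3$. Also $Y_t=-1$ with probability exactly $1/3$. Thus

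$$\mathbb E[w^{Y_t}\mid\text{past}]\le1+\frac{w^{-2}}3(w-1)+\frac13(w^{-1}-1)=1-\frac{(1-w^{-1})^2}{3}\le e^{-\gamma^2/36}.$$

The last step uses $1-2^{-\gamma/2}\ge(1-2^{-1/2})\gamma$, which follows from concavity on $[0,1]$.

Let $n_t$ count the steps up to $t$ that begin with a blind top. Then $w^{\sum_{r\le t}Y_r}\,e^{\gamma^2n_t/36}$ is a supermartingale. By Ville's inequality and (2), with probability at least $1-\delta$,

$$\frac{\gamma^2n_t}{36}\le\ln\frac1\delta+\frac{\gamma\ln2}{2}\,J_t\qquad\text{for all }t .$$

By (1), only these $n_t$ steps can record an inaccurate model. This proves (a), since $18\ln2<13$. The final claim follows from $36+13/\ln2<55$. $\square$

### C. Near-Linear Cost at the Threshold

At coverage $f+1$, Theorem 1 gives a cost of order $f^2$. Screening makes the dependence on $f$ linear.

**Theorem 2.** *Under Assumption 1, Algorithm 2 uses*

$$O\big(f\,\varepsilon^{-4}\log^2N\,\log(1/\delta)\big)$$

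*trials. For each label of coverage at least $f+1$, with probability at least $1-\delta$, at least a fraction $1-\varepsilon$ of the output models are accurate on it.*

The proof is in Section S-I.

### D. From Lists of Models to Predictors

**Corollary 1 (Arbitrary model classes).** *Let Assumption 1 hold, $c>f$ and $\delta\le1/2$. Each of the following can be achieved with probability at least $1-\delta$, simultaneously for all labels of coverage at least $c$.*

*(i) With $O(\min\{\gamma^{-2},f\log^2N\}\log(L/\delta))$ trials, a list in which three quarters of the models are accurate on each such label. For the 0–1 loss, its plurality vote has error at most $3\tau/\nu$ on each of them.*

*(ii) With $O(\gamma^{-2}(L/\delta)\log(L/\delta))$ trials, a single model that is accurate on all of them.*

*Proof.* For (i), apply Theorem 1 or Theorem 2 with a union bound over labels. If the vote errs on an example, at least half of all models err on it. Then at least one third of the accurate models err on it, and Markov's inequality gives the error bound.

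For (ii), apply Theorem 1 with $\delta'=\delta/(2L+2)$. With probability at least $1-\delta/2$, each label is missed at most $n=55\gamma^{-2}\ln(1/\delta')$ times. Run $\lceil2Ln/\delta\rceil$ steps and then choose a recorded model uniformly. It misses some label with probability at most $\delta/2$. $\square$

**Corollary 2 (Convex losses, without Assumption 1).** *Let the models form a Euclidean unit ball, and let each $R_l$ be convex and 1-Lipschitz. Suppose clients outside $B$ report their loss and a subgradient of norm at most one in every round. Put*

$$\mathrm{OPT}=\min_\theta\max_{i\notin B}F_i(\theta),$$

*which the server need not know. Let $c>f$ and $\varepsilon,\delta\in(0,1/2]$. In $O\big(\gamma^{-2}\varepsilon^{-3}\log\frac1\varepsilon\log\frac L{\varepsilon\delta}\big)$ rounds, the server finds one model $\bar\theta$ such that, with probability at least $1-\delta$,*

$$R_l(\bar\theta)\le\frac{\mathrm{OPT}+2\varepsilon}{\nu}+\varepsilon\qquad\text{for every label of coverage at least }c .$$

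*Proof.* Implement a trial on $G$ by $\lceil\varepsilon^{-2}\rceil$ projected subgradient steps on $\max_{i\in G}F_i$. Count a reported loss of at most $\tau$ at the averaged iterate as approval. For a clean group, the standard subgradient bound gives loss at most $\mathrm{OPT}+\varepsilon$. So Assumption 1 holds whenever $\tau\ge\min\{\mathrm{OPT}+\varepsilon,1\}$.

Let $m=\lceil1/\varepsilon\rceil$ and $\delta'=\delta/(m(L+1))$. To test a value $\tau\in\{\varepsilon,\dots,m\varepsilon\}$, run Algorithm 1 for $\lceil55\gamma^{-2}\varepsilon^{-1}\ln(1/\delta')\rceil$ steps. Call the run *quiet* if it raises at most $\gamma^{-1}\log_2(1/\delta')$ alarms. With probability at least $1-\delta$, Theorem 1(a) holds for all tested values and all relevant labels, and every run that satisfies Assumption 1 is quiet.

On this event, bisection finds a quiet value $\tau$ such that either $\tau=\varepsilon$ or the run at $\tau-\varepsilon$ was not quiet. Hence $\tau\le\mathrm{OPT}+2\varepsilon$. In the run at $\tau$, each label is missed by at most an $\varepsilon$ fraction of the recorded models. Let $\bar\theta$ be their average and apply Jensen's inequality. $\square$

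**Remarks.**

*(i) Failure is not silent.* Theorem 1(a) remains valid if the trainer is inadequate or $f$ was underestimated. Except with probability $\delta$, a label of coverage $c$ cannot be missed often unless the server sees many alarms.

*(ii) Slow clients.* A missed deadline is a refusal, so a slow honest client still counts toward coverage. With $f_0$ dishonest clients and a fixed set of $b$ slow ones, coverage $f_0+b+1$ suffices. Training inside a trial may be asynchronous.

*(iii) Misreporting and flooding.* Clients make no label claims, and batches are drawn by identity. False label summaries and frequent arrivals therefore give no extra chance of selection.

## V. Lower Bounds

### A. The Number of Trials

Call a server **black-box** if it learns about the clients only from trial outcomes and from their losses on $\theta^0$ and on models returned by trials. Its output is a list of such models. Both algorithms are black-box.

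**Theorem 3.** *Let $f<c\le2f$, $N\ge f+c$ and $\delta\le1/16$. Suppose a black-box server uses at most $q$ trials. Suppose that, on every instance satisfying Assumption 1 and for each label of coverage $c$, more than half of its models are accurate on that label with probability at least $1-\delta$. Then*

$$q=\Omega\big(\min\{\gamma^{-2}\log(1/\delta),\ f\}\big).$$

The proof is in Section S-II. In this range of parameters, consider the goal of a three-quarters majority on a given label. Algorithm 1 is optimal up to a constant when $\gamma^{-2}\log(1/\delta)\le f$. For constant $\delta$, Algorithm 2 is optimal up to $O(\log^2N)$ in the remaining range, which includes $c=f+1$.

### B. Protecting Clients Is Exponentially Harder

**Proposition 2.** *Let $c\ge f$, $N=32(f+c)$ and $\varepsilon=\sqrt f/(16N)$. There is a random instance with convex 1-Lipschitz losses in $[0,1]$ on the unit ball of $\mathbb R^N$, with $f$ faulty clients and $\mathrm{OPT}=0$, that has the following property. Suppose a server obtains all clients' losses and subgradients at $q$ adaptively chosen points. Then, except with probability $(q+1)2^{-f/4}$, its output has loss above $\varepsilon$ for more than $c$ non-faulty clients.*

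The proof is in Section S-III. For $c=O(f)$, the accuracy is $\varepsilon=\Theta(f^{-1/2})$. At this accuracy, Corollary 2 protects every label of coverage $f+1$ in a number of rounds polynomial in $f$ and $\log L$.

## VI. Limitation

For non-convex models, Assumption 1 is a hypothesis about the trainer, which we do not prove for any neural network. The method requires repeated training and client approval, so it does not replace an aggregation rule within a single run.

We assume a fixed faulty set, exact local evaluation, and a loss $R_l$ shared by all holders of a label. The guarantee $\tau/\nu$ is useful only when the label is a substantial part of its holders' data or $\tau$ is small.

Theorem 3 concerns black-box servers and leaves a gap of $\log^2N$. We do not claim that the dependence on $\varepsilon$ or $L$ is optimal.

## VII. Conclusion

When fault-free groups can be trained, $f+1$ honest holders are necessary in the worst case and sufficient to protect a label from $f$ faulty clients. This threshold can be reached with a nearly linear, and nearly optimal, number of black-box training runs, without label summaries. Protecting almost all clients can be exponentially harder. This gives a complexity-theoretic reason for the emphasis in [1] on label coverage as a goal separate from client-level fairness.

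## Supplementary Material

### S-I. Proof of Theorem 2

Call an entry clean if its group is clean. Call one execution of steps 2–4 of Screen an *attempt*.

**Lemma 1.** *A call to Screen makes at most $\Lambda$ attempts and $6\kappa f+1$ trials, and its padding is always possible. A clean entry satisfies $D\subseteq B$ and is never tainted. Algorithm 2 makes at most $3Q$ calls.*

*Proof.* An attempt has at most $\Lambda$ waves, and every wave that is followed by another splits at most $s$ blocks. So it uses at most $\kappa s+2s\Lambda\le3\kappa s$ trials. If it returns a list, then $s'\ge s/2$, and it has kept at most $\kappa s+s\Lambda\le2\kappa s\le4\kappa s'$ blocks. The value of $s$ falls by more than half between attempts, which gives the first claim.

Suppose $G$ is clean. Each $i\in D$ was added after a failed trial on $G'\cup\{i\}$ for some $G'\subseteq G$. By Assumption 1, $i\in B$. Thus $D\subseteq B$, and an attempt begins with at most $s$ faulty clients outside $D$.

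The failed blocks of a wave are disjoint, and each contains one of these clients. So at most $s$ blocks fail. If $s=0$, then $D=B$ and the trial in step 1 passes. Hence the entry is never tainted.

At most $Q$ calls end in a move or an early stop. Each restart creates a clean entry and is followed by such a call, so there are at most $Q$ restarts. There are also at most $Q$ copies. Therefore at most $2Q$ entries are retired. $\square$

The total number of trials is at most $3Q(6\kappa f+1)=O(f\kappa^2P)$, as claimed.

**Lemma 2.** *Let $V_1,\dots,V_{3Q}$ be adapted, with $|V_k|\le1$, conditional mean at most $\mu$, and conditional second moment at most $2h$, where $\mu\ge0$. Then, with probability at least $1-\delta/3$, all partial sums are at most $3Q\mu+\varepsilon P/8$.*

*Proof.* Put $\alpha=\varepsilon/96$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process

$$\exp\Big(\alpha\sum_{k\le n}V_k-n\alpha\mu-2n\alpha^2h\Big)$$

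is a supermartingale. Recall that $hQ=P$. If a partial sum exceeds the stated bound, the process exceeds

$$\exp(\alpha\varepsilon P/8-6\alpha^2P)=\exp(\varepsilon^2P/1536)\ge3/\delta .$$

Apply Ville's inequality. $\square$

Fix a set $S$ of $f+1$ honest holders of the label. If the algorithm stops early, its last trial omits only $f$ clients. It therefore includes a member of $S$, and (1) applies. For the other case we bound three quantities. Variables are indexed by calls to Screen and are zero after termination.

*1) Restarts.* If call $k$ leads to a move of a clean entry, let

$$V_k=\mathbf 1\{\text{the chosen block meets }B\}-\mathbf 1\{\text{the entry is copied}\}.$$

Otherwise let $V_k=0$. By Lemma 1, at most $s'$ of the $4\kappa s'$ blocks meet $B$. The first event thus has probability at most $h$, and the second has probability $h$. So Lemma 2 applies with $\mu=0$.

The number of clean entries equals the number of restarts minus $\sum V_k$. Clean entries are always active, so none exists just before a restart. With probability at least $1-\delta/3$, the total number $J$ of restarts therefore satisfies

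$$J\le1+\varepsilon P/8. \tag{3}$$

*2) Blind entries.* Call an entry blind if its group avoids $S$. At the start of an attempt, $S\setminus D$ has at least $s$ members. Select the first $s$, and let $s(1-Z)$ be the number of distinct blocks they occupy in step 2. The quantity $sZ$ is at most the number of colliding pairs, so

$$\mathbb E[Z\mid\text{past}]\le\frac1s\binom s2\frac1{\kappa s}\le\frac1{2\kappa}. \tag{4}$$

Suppose this attempt returns a list. Take one selected client from each occupied block. Splitting leaves these clients in different blocks, and at most $s-s'$ of them enter $D$. So the number of returned blocks that meet $S$ is at least

$$s(1-Z)-(s-s')=s'-sZ\ge s'(1-2Z).$$

Mark $s'$ of the blocks that meet $S$, or all of them if there are fewer. A uniform block is then marked with probability between $h(1-2Z)$ and $h$.

If call $k$ leads to a move of a blind entry, let

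$$W_k=\mathbf 1\{\text{the entry is copied}\}-\mathbf 1\{\text{the chosen block is marked}\}.$$

Otherwise let $W_k=0$. Given the returned list, $W_k$ has mean at most $2hZ$ and second moment at most $2h$.

The faulty clients may influence which attempt returns a list. We therefore bound its $Z$ by the sum of $Z$ over all attempts of the call, of which there are at most $\Lambda$. By (4), the mean of $W_k$ given the history before the call is at most $\mu=h\Lambda/\kappa$. Note that $3Q\mu=3P\Lambda/\kappa\le\varepsilon P/8$.

Blind entries arise only from restarts and from copies of blind entries. An entry that receives a marked block stops being blind. So the final number of blind entries is at most $J+\sum W_k$. By (3) and Lemma 2, with probability at least $1-2\delta/3$ this is at most

$$1+3\varepsilon P/8\le\varepsilon P/2 .$$

*3) Pool size.* The $Q$ copying coins are independent, and the expected number of successes is $P$. By the Chernoff bound, at least $P/2$ succeed, except with probability $e^{-P/8}\le\delta/3$.

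So with probability at least $1-\delta$, either the algorithm stops early or at most an $\varepsilon$ fraction of the pool is blind. Every entry carries the model of a passed trial on its group, and (1) completes the proof. $\square$

### S-II. Proof of Theorem 3

*The instance.* Color the first $f+c$ clients red or blue. In one world, a uniformly random set of $c$ of them is red. In the other, a uniformly random set of $f$ is red. The smaller camp is $B$. All other clients have loss zero on every model and are ignored.

Each colored client has half of its data in a label named by its color and half in a private label. Take $\nu=1/2$ and $\tau=0$. There is a model $\theta_G$ for each monochromatic group $G$, with $\theta^0=\theta_\emptyset$. Its losses are as follows.

- On a color label, the loss is $0$ if $G$ is nonempty and has that color, and $1$ otherwise.
- On the private label of client $i$, the loss is $0$ if $i\in G$. Otherwise it is one minus the loss on the color of $i$.

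Thus $F_i(\theta_G)$ is $0$ for $i\in G$ and $1/2$ otherwise, so evaluations reveal nothing.

A trial on $G$ returns $\theta_G$ and passes if $G$ is monochromatic. Otherwise it returns $\theta_\emptyset$ and fails. Assumption 1 holds, and the color of the larger camp has coverage $c$.

*Reduction to sampling.* Simulate a trial by uncovering the unknown colors in $G$ one at a time. Stop when both colors have been seen in $G$ or all of $G$ is known. Abort if more than $f/2$ colors would be uncovered in total.

Before an abort, the next color is red with probability in $[1/6,5/6]$ in either world. Given the same history, the two probabilities differ by at most $(c-f)/(c+f/2)\le4\gamma/3$. So each uncovering contributes relative entropy at most

$$\frac{(4\gamma/3)^2}{5/36}\le13\gamma^2 .$$

Within a trial, every uncovering after the first ends the trial with probability at least $1/6$. A trial therefore uncovers at most seven colors in expectation. By the chain rule, the two laws of the simulated transcript have relative entropy at most $91\gamma^2q$.

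We may assume $q\le f/100$, since otherwise the claim holds. An abort then requires at least $\lfloor f/2\rfloor-q$ non-initial uncoverings, of which at most $q$ end a trial. By the Chernoff bound, this has probability $e^{-\Omega(f)}$ for large $f$.

Without an abort, the simulation knows the color of every passed nonempty group. The majority color in the server's list thus identifies the world, with error at most $\delta+e^{-\Omega(f)}$ in each. The Bretagnolle–Huber inequality [17] states that the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence

$$2\delta+2e^{-\Omega(f)}\ge\tfrac12e^{-91\gamma^2q}.$$

For large $f$ and $\delta\le1/16$, this gives $q=\Omega(\gamma^{-2}\min\{\log(1/\delta),f\})$, which implies the claim. For bounded $f$, it suffices that at least one trial is needed. $\square$

### S-III. Proof of Proposition 2

Let $a=f+c$, and let $B$ be a uniformly random set of $f$ clients. Give every client its own label, with

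$$2F_i(\theta)=\max\Big\{0,\ \ \theta_i,\ \ \frac{\sqrt f-\sum_j\theta_j}{\sqrt N},\ \ \max_A\frac{\sum_{j\in A}\theta_j-\sqrt f/4}{\sqrt a}\Big\}.$$

Here $\theta_i$ is the $i$th coordinate, and $A$ ranges over sets of size $a$ with $|A\cap B|\le f/4$. These losses are convex, 1-Lipschitz and in $[0,1]$. At $\mathbf 1_B/\sqrt f$ they vanish for all $i\notin B$, so $\mathrm{OPT}=0$.

Define $F_i^0$ in the same way, with $A$ ranging over all sets of size $a$. It does not depend on $B$. Its inner maximum is attained at the set $A(\theta)$ of the $a$ largest coordinates, with ties broken by index. If $|A(\theta)\cap B|\le f/4$, then $F_i(\theta)=F_i^0(\theta)$ for all $i$. In that case, let clients report the slope of the first maximizing term, using $A(\theta)$ for the last one. This is a subgradient of both functions.

Run the server against the functions $F_i^0$. Its $q$ queries and its output are independent of $B$. For each of these points,

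$$\Pr\big[|A(\theta)\cap B|>f/4\big]\le2^f(a/N)^{f/4}=2^{-f/4}.$$

So, except with probability $(q+1)2^{-f/4}$, the real run is identical and $F_i=F_i^0$ at its output $\theta$.

On this event, suppose that at most $c$ clients outside $B$ have loss above $\varepsilon$. Then at most $a$ coordinates of $\theta$ exceed $2\varepsilon$. Also some client has loss at most $\varepsilon$, and therefore

$$\sqrt f-2\varepsilon\sqrt N\ \le\ \sum_j\theta_j\ \le\ \frac{\sqrt f}4+2\varepsilon\sqrt a+2\varepsilon N .$$

This gives $\frac34\sqrt f\le6\varepsilon N=\frac38\sqrt f$, a contradiction. $\square$
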